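# Spectrum Access over Unknown Markov Channels on a Battery: A Loss Bound Governed by Standby Energy Instead of Mixing Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a secondary user with a battery of size $\mathcal E\ge N$ and $N$ independent Markov channels, each with $S$ states that are revealed when sensed. The transition matrices are unknown. The user knows an upper bound $\tau$ on their mixing times and a lower bound $p$ on their stationary probabilities. It may sleep. Sensing a channel costs at least one unit of energy, and every slot costs a standby energy $\epsilon\le 1$. Against the best policy that knows the matrices, we prove a data volume loss of $\tilde O(N\sqrt{(1+\epsilon\tau)\mathcal E})$. The hidden factor is polynomial in $S$, $1/p$, the largest per-channel cost and $\ln\mathcal E$. It does not contain $\tau$, even logarithmically. When sleep is free, the loss is $\tilde O(\sqrt{N\mathcal E})$, the optimal rate for memoryless channels, however slowly the channels mix. Two-state examples show that the worst-case dependence on $\mathcal E$ and on the product $\epsilon\tau$ is optimal up to logarithms. The algorithm is not claimed to be computationally efficient.**

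***Index Terms*—Dynamic spectrum access, Restless multi-armed bandit, Energy constraint, Mixing time.**

## I. Introduction

A battery-operated secondary user (SU) pays for learning and for transmission from the same supply. The paper [1] asks how much data such a user loses because it does not know the channel statistics. It treats channels that are independent from slot to slot and an SU that senses in every slot. Its energy model comes from [2], where occupancy is Markovian and the SU can sleep, but the statistics are known.

This paper treats memory, sleep and unknown statistics together. With a time budget, slow channels are hard to learn because few independent samples fit into the horizon. A battery changes this, since a sleeping SU lets time pass at little cost. It also creates a difficulty: every sleep length is a separate action, with its own unknown law.

### A. Related Works

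For memoryless arms with correlated reward and cost, logarithmic gap-dependent bounds are known [3]. For unknown restless Markov arms, logarithmic bounds are available against restricted benchmarks, such as the best fixed arms [4] and the myopic policy [5]. Unobserved states with constrained decision epochs are studied in [6].

The closest results have a time horizon $T$. Ortner et al. [7] compete with the optimal policy and obtain regret of order $NS\tau^{3/2}\prod_i(4D_i)\sqrt T$ up to logarithms, where $D_i$ is the diameter of chain $i$. Their variant without an explicit $\tau$ keeps the diameters, which also grow as the chains slow down. Jung et al. [8] bound the Bayesian regret by a multiple of $\sqrt{\tau T}$ times an assumed bound on the bias span. Both estimate the law at each lag separately. That approach pays a power of $\tau$ even if waiting is free. We know of no published bound for the battery problem against the optimal policy.

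Several of our tools are borrowed. Decoupling arms through a price goes back to Whittle [9]. Likelihood-based optimism with rare switching follows [10], width sums follow [11], and the variance argument follows [12]. Simulating an arm until it meets the real one is used in [13]. Lemma 5 is a weak quantitative form of Karpelevich's theorem [14]. Lemma 2 is in the spirit of spectral filtering [15] and rational bases [16], and uses a barycentric spanner [17].

### B. Motivation and Contributions

Call $W=\epsilon\tau$ the *mixing energy*. It is the cost of sleeping through one mixing time. For the model of Section II, we prove the following.

1. The loss is $\tilde O(N\sqrt{(1+W)\mathcal E})$, with no other dependence on $\tau$. With free sleep it is $\tilde O(\sqrt{N\mathcal E})$ (Theorem 1).
2. Already for two-state channels, the worst-case dependence on $W$ and $\mathcal E$ cannot be improved beyond logarithms. For every pair $(\epsilon,\tau)$, a battery of order $W$ is needed for a small relative loss. The assumption on $p$ cannot be dropped (Theorem 2).

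Two structural facts drive the upper bound. First, the advantage of any state of knowledge over another is controlled by $W$ instead of $\tau$. Second, when standby is very cheap, sleeps of intermediate length are unnecessary. The SU therefore never has to locate the slow time scales of a channel, which its battery may be too small to do.

### C. Organizations and Notations

Section II gives the model and the benchmark. Section III presents the algorithm and its analysis, Section IV the lower bounds, and Section V the conclusion. The longer proofs are in the appendices.

*Notations:* $\mathcal I_n=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\tilde O(b)$ for a quantity at most $C(\kappa S\ln(e\mathcal E)/p)^C\,b$, where $C$ is an absolute constant and $\kappa$ is defined below.

## II. System Model and Problem Formulation

### A. System Model

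Channel $i\in\mathcal I_N$ is a Markov chain on $\mathcal I_S$, $S\ge2$, with transition matrix $P_i$. The chains are independent and evolve in every slot. Their states at time $0$ are arbitrary.

Each $P_i$ belongs to the class $\mathcal P$ of stochastic matrices $P$ such that any two rows of $P^\tau$ are within total variation distance $1/2$, and the stationary law $\mu$ satisfies $\min_x\mu(x)\ge p$. No reversibility is assumed. In this class $S\le1/p$ and

$$\|P^k(x,\cdot)-\mu\|_{TV}\le2^{-\lfloor k/\tau\rfloor}.\tag{1}$$

### B. Transmission Process

*1) Sensing or sleeping:* In each slot the SU senses at most $M\le N$ channels and sees their states. It sleeps if it senses none. Every slot costs a standby energy $\epsilon\in[0,1]$.

*2) Transmission:* For each sensed channel $i$ in state $x$, the SU chooses a pair $(r,c)$ from a known finite nonempty menu $\mathcal M_i(x)\subset[0,1]\times[1,\kappa]$. It delivers data $r$ and spends energy $c$, which includes sensing.

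The run ends when a slot would begin with no positive residual energy. One slot costs at most $\bar c=M\kappa+1$.

Singleton menus, with one busy state and one idle state per power level, give the data and energy structure of [1]. Unlike [1], we allow fewer than $M$ channels to be sensed. Larger menus allow the SU to decline a transmission, as in [2].

### C. Problem Formulation

The *lag* of an observation is the number of slots since that channel was last seen. The *information state* $z$ lists the last seen state $x_i$ and current lag $k_i$ of every channel. Given the history, the current states are independent with laws $P_i^{k_i}(x_i,\cdot)$.

Let $U_P^*(\mathcal E)$ be the supremum of the expected data over all policies that know $P=(P_1,\dots,P_N)$ and the states at time $0$. A learning algorithm $\pi$ knows only $N,M,S,\kappa,p,\tau,\epsilon,\mathcal E$ and the menus. If its expected data is $U_P^\pi(\mathcal E)$, its loss is

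$$R(\mathcal E;\pi)=U_P^*(\mathcal E)-U_P^\pi(\mathcal E).$$

We assume $\mathcal E\ge N$, so a run has at most $2\mathcal E$ observations and $R\le2\mathcal E$. For the upper bound we may further assume

$$\mathcal E\ge\mathcal E_0N\kappa(1+W)/p\tag{2}$$

for a large absolute constant $\mathcal E_0$. Otherwise $2\mathcal E=\tilde O(\sqrt{N(1+W)\mathcal E})$ and there is nothing to prove.

### D. Performance Benchmark

Set

$$B=\lceil\mathcal E\rceil^{7S},\qquad K_0=B^{3S},\qquad K=\lceil\mathcal E\rceil^3K_0,\qquad \ell=\tau\lceil4\log_2\mathcal E\rceil .$$

Then $\ln K=O(S^2\ln\mathcal E)$ and $\epsilon\ell=\tilde O(W)$. By (1) and (2), for $k\ge\ell$,

$$|P^k(x,y)-\mu(y)|\le\mathcal E^{-4},\qquad P^k(x,y)\ge p/2.\tag{3}$$

A lag $k$ is *admissible* if $k\le K$ or $k\ge\ell$. The *low-standby case* is $\epsilon K_0\le1/\mathcal E$, which includes $\epsilon=0$. In the remaining case $\tau=W/\epsilon\le\mathcal E^2K_0$, so $\ell\le K$ and every lag is admissible.

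A *step* consists of zero or more sleeping slots followed by one sensing slot. If the battery expires during the sleep, the step ends there. In the low-standby case the analysis treats this last step as completed, which overstates the data by at most $1$.

**Lemma 1:** There is $H\ge1$, with $H=\tilde O(1+W)$ in the low-standby case and $H=\tilde O(N(1+W))$ otherwise, such that every model $Q\in\mathcal P^N$ has an efficiency $\rho(Q)\in[0,1]$ and a policy, called its *plan*, with these properties.

(a) $U^*_Q(\mathcal E)\le\rho(Q)\mathcal E+\tilde O(N(1+W))$.

(b) The plan can start from any information state and uses only admissible lags. It has a potential $h\in[0,H]$, which is a function of the history. Let the next step deliver data $r$, spend total energy $c$ and change $h$ to $h'$. Put $\xi=r-\rho(Q)c$. After every history, including one that is impossible under $Q$,

$$|\xi|\le H,\qquad\mathbb E_Q[\xi+h'-h]\ge-3/\mathcal E.\tag{4}$$

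(c) In the low-standby case $\rho(Q)=\max_i\rho_i(Q_i)$ for single-channel functions $\rho_i$, and the plan uses one channel.

*Proof:* See Appendix B. ■

## III. Algorithm Design and Performance Analysis

### A. Algorithm Design

The next lemma lets observations at different lags share information.

**Lemma 2:** There are $d=\tilde O(1)$ and vectors $\psi(k)\in[-1,1]^d$, not depending on the channel, with the following property. For every $P\in\mathcal P$ and all $x,y$, some $\vartheta_P(x,y)\in[0,1]^d$ satisfies

$$|P^k(x,y)-\langle\psi(k),\vartheta_P(x,y)\rangle|\le\mathcal E^{-4}\quad\text{for all admissible }k.$$

*Proof:* See Appendix C. ■

Partition $\mathcal P$ into cells by rounding every coordinate of $\vartheta_P$ down to a multiple of $\mathcal E^{-4}/d$. Within a cell, transition probabilities at admissible lags differ by at most $3\mathcal E^{-4}$.

Let the list $\mathcal N_i$ contain one matrix from each nonempty cell. In the low-standby case, choose it to maximize $\rho_i$ over the cell to within $1/\mathcal E$. Put $\beta=\ln(N|\mathcal N_1|\mathcal E^2)=\tilde O(1)$.

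Index the observations of a channel after its first by $s$, with previous state $x_s$, lag $k_s$ and new state $y_s$. For matrices $Q,Q'$ define

$$\Lambda_i(Q)=\prod_sQ^{k_s}(x_s,y_s),\qquad \mathsf d_s(Q,Q')=\sum_y\Big(\sqrt{Q^{k_s}(x_s,y)}-\sqrt{Q'^{\,k_s}(x_s,y)}\Big)^2 .$$

**Algorithm 1** Optimistic sleep and access

*Initialization:* Sense every channel once. Then repeat the following episode until the battery is exhausted.

1. For each $i$, set $\mathcal C_i=\{Q\in\mathcal N_i:\Lambda_i(Q)\ge e^{-2\beta}\max_{\mathcal N_i}\Lambda_i\}$. Keep these sets fixed during the episode.
2. Choose a model in $\mathcal C_1\times\dots\times\mathcal C_N$ with the largest $\rho$, and start its plan.
3. Give each new observation $s$ of channel $i$ the *width* $\max_{Q,Q'\in\mathcal C_i}\mathsf d_s(Q,Q')$.
4. End the episode after the first step at which its widths sum to at least $1$.

### B. Performance Analysis on Data Volume Loss

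The next two lemmas assume that $P_i\in\mathcal N_i$ for all $i$. The proof of Theorem 1 removes this assumption.

**Lemma 3:** There is an initial segment of the steps, called *regular*, such that regularity is determined before a step is taken, and with probability at least $1-\mathcal E^{-2}$ all steps are regular. At regular steps $P_i\in\mathcal C_i$ for all $i$. For a deterministic $D=\tilde O(N)$, the regular steps have total width at most $D$ and meet at most $D$ episodes.

*Proof:* See Appendix D. ■

**Lemma 4:** Let $\xi_t$ be the quantity in (4) at step $t$, for the model then in use. Summing over regular steps,

$$\mathbb E\sum_t\xi_t\ge-\tilde O\big(\sqrt{NH\mathcal E}+NH\big).$$

*Proof:* See Appendix E. ■

**Theorem 1:** Consider the model of Section II, with $\tau$ and $p$ known and $\mathcal E\ge N$. For all $P\in\mathcal P^N$ and all initial states, Algorithm 1 satisfies

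$$R(\mathcal E;\pi)=\tilde O\big(N\sqrt{(1+\epsilon\tau)\mathcal E}\big).$$

If $\epsilon=0$, then $R(\mathcal E;\pi)=\tilde O(\sqrt{N\mathcal E})$ for every $\tau$. When (2) fails, any policy may be used instead.

*Proof:* Let $\tilde P_i\in\mathcal N_i$ represent the cell of $P_i$. From a given information state, a policy using admissible lags can be coupled under $P$ and $\tilde P$ with failure probability at most $3S\mathcal E^{-3}$. Its expected data therefore changes by at most $1$.

We first note that

$$U_P^*(\mathcal E)\le\rho(\tilde P)\mathcal E+\tilde O(N(1+W)).\tag{5}$$

In the low-standby case, this follows from Lemma 1(a),(c) and the choice of representatives. Otherwise all lags are admissible, so $U^*_P\le U^*_{\tilde P}+1$ and Lemma 1(a) applies to $\tilde P$.

Condition on the initialization, and use the coupling to analyze the algorithm under $\tilde P$. At regular steps the chosen model has efficiency at least $\rho(\tilde P)$. The expected energy of these steps is at least $(1-\mathcal E^{-2})(\mathcal E-N(\kappa+1))$. Lemma 4 and (5) give

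$$R=\tilde O\big(\sqrt{NH\mathcal E}+NH+N(1+W)\big).$$

Finally, $R\le2\mathcal E$ and $\min\{\mathcal E,a\}\le\sqrt{a\mathcal E}$. Inserting the two values of $H$ proves both claims. ■

### C. Complexity Analysis

Each list has $\exp(\tilde O(1))$ entries, and this bound does not involve $\tau$. In the low-standby case the optimistic choice separates over channels, and a plan is a table of $S$ sleep lengths and menu choices. Otherwise a plan solves a dynamic program over the joint information state. We make no claim of polynomial running time, and Theorem 1 gives no latency guarantee.

## IV. Lower Bounds

**Theorem 2:** There are absolute constants $c_0,C_0>0$ with the following property. Let $S=2$, $\kappa=1$, $p\le1/4$ and $\mathcal E\ge N\ge2$. In each case below there are $M\le2$ and singleton menus such that every algorithm has the stated loss on some instance in $\mathcal P^N$.

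(a) $R\ge c_0\sqrt{N\mathcal E}$, for all $\epsilon$ and $\tau$.

(b) $R\ge c_0\,\epsilon\min\{\mathcal E,\sqrt{\tau\mathcal E}\}-C_0$, for all $\epsilon$ and $\tau$.

(c) $R\ge c_0\mathcal E-C_0$, if $\mathcal E\le10^{-4}\epsilon\tau$.

(d) $R\ge c_0\mathcal E-C_0$, if $\epsilon=0$, $\tau\ge100\mathcal E$ and $p\le10^{-6}/\mathcal E$.

*Proof:* See Appendix F. ■

**Corollary 1:** Let $S=2$, $\kappa=1$, $p=1/4$ and $\mathcal E\ge N\ge2$. Let $\mathfrak R(\mathcal E,\epsilon,\tau)$ be the minimax loss, maximized over $M$ and the menus.

1. Up to powers of $\ln\mathcal E$, $\mathfrak R(\mathcal E,0,\tau)$ has order $\sqrt{N\mathcal E}$, uniformly in $N$ and $\tau$.
2. For fixed $N$ and up to powers of $\ln\mathcal E$, $\sup_{\epsilon\tau\le W}\mathfrak R$ has order $\min\{\mathcal E,\sqrt{(1+W)\mathcal E}\}$.
3. Fix $N$ and a sufficiently small $\delta>0$. For every $(\epsilon,\tau)$, the battery size beyond which $\mathfrak R\le\delta\mathcal E$ has order $1+\epsilon\tau$, up to powers of $\ln(2+\epsilon\tau)$.

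*Proof:* Theorem 1 and $R\le2\mathcal E$ give the upper bounds. Item 1 uses (a). Item 2 uses (a) and, for $W\ge1$, part (b) with $\epsilon=1$ and $\tau=\lfloor W\rfloor$. Item 3 uses (a) for bounded $\epsilon\tau$ and (c) otherwise. ■

*Remark:* Theorem 1 holds even when the channel cannot be identified. Take two-state chains with relaxation times $1,4,16,\dots$ up to $\tau$. For each value of its random seed, a procedure making at most $n$ observations has at most $2^n$ outputs. On one of these chains it therefore names the relaxation time with probability at most $2^n/\log_4\tau$. Identification thus needs energy $\Omega(\log\log\tau)$ even with free sleep, while the loss bound stays fixed as $\tau\to\infty$.

## V. Conclusion

For independent finite Markov channels with known bounds $\tau$ and $p$, an SU that can sleep has a loss bound in which the mixing time appears only through $\epsilon\tau$. The worst-case dependence on this product is optimal up to logarithms. For an individual standby level with $1/\tau\ll\epsilon\ll1$, the bounds at large $\mathcal E$ can still differ by a factor up to $\epsilon^{-1/2}$. That gap, the best dependence on $N$ when $\epsilon>0$, and efficient implementation remain open.

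## Appendix A: Preliminary Conclusions

Every $P\in\mathcal P$ is a contraction on $L^2(\mu)$, by Jensen's inequality. In Appendices A and C, $\|\cdot\|$ denotes this operator norm. Any matrix $A$ satisfies $\|A\|_\infty\le p^{-1/2}\|A\|$.

Let $A$ be a Hilbert space contraction of dimension at most $S$, with spectral radius at most $1-\theta$. For $m\ge S$,

$$\|A^m\|\le S(2m)^Se^{-\theta(m-S)}.\tag{6}$$

To see this, write the Schur form as a diagonal part plus a strictly triangular part of norm at most $2$. In the expansion of the power, every product with $S$ or more strictly triangular factors vanishes.

**Lemma 5:** Every eigenvalue $\lambda$ of an $S\times S$ stochastic matrix satisfies $|\lambda-\omega|\le30S^2(1-|\lambda|)$ for some root of unity $\omega$ of order at most $S$.

*Proof:* Write $\lambda=(1-\theta)e^{2\pi\mathrm i\alpha}$. Normalize an eigenvector so that $v(x_0)=\|v\|_\infty=1$. Then $\lambda^m$ is a convex combination of the entries of $v$. Some entry $v(y_m)$ therefore has $\mathrm{Re}(v(y_m)e^{-2\pi\mathrm im\alpha})\ge1-m\theta$, which gives

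$$|v(y_m)-e^{2\pi\mathrm im\alpha}|^2\le2m\theta .$$

By Dirichlet's theorem there are integers $1\le q\le S$ and $a$ with $\sigma=|q\alpha-a|\le1/(S+1)$. If $\sigma=0$ we are done. Otherwise put $u=\lfloor1/((S+1)\sigma)\rfloor$, so that $u\sigma$ lies between $1/(2S+2)$ and $1/(S+1)$.

The $S+1$ points $e^{2\pi\mathrm im\alpha}$ with $m=0,uq,\dots,Suq$ are at mutual distance at least $2/(S+1)$, and each such $m$ is at most $q/\sigma$. Two of them share the same $y_m$. Hence $2/(S+1)\le2\sqrt{2q\theta/\sigma}$, that is, $\sigma/q\le2(S+1)^2\theta$. Thus $|\lambda-e^{2\pi\mathrm ia/q}|\le\theta+2\pi\sigma/q\le30S^2\theta$. ■

**Lemma 6:** Let $Z=S!$. Every $P\in\mathcal P$ has a positive multiple $j$ of $Z$ with $j+Z\le K_0$ and

$$j\,\|P^{j+Z}-P^j\|_\infty\le\mathcal E^{-10}.$$

*Proof:* At most $S-1$ eigenvalues have $|\lambda|<1$. So for some $\theta=B^{-3l}$ with $0\le l<S$, every eigenvalue is either *fast*, with $1-|\lambda|\ge\theta$, or *slow*, with $1-|\lambda|<\theta B^{-3}$.

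Put $A=P^Z$ in upper triangular Schur form with the slow eigenvalues first. Its diagonal blocks $A_s$ and $A_f$ are contractions. For a unit vector $v$, the vector $A^mv$ is within $\|A_f^m\|$ of the invariant subspace of the first block. Therefore

$$\|(A-I)A^m\|\le\|A_s-I\|+2\|A_f^m\|.$$

The Hermitian part of $I-A_s$ is positive semidefinite, so its Frobenius norm is at most its trace. Since $I-A_s$ is triangular, its off-diagonal part has Frobenius norm at most $\sqrt2$ times that trace. Lemma 5 and $\omega^Z=1$ give

$$\|A_s-I\|\le3\sum_{\lambda\text{ slow}}|1-\lambda^Z|\le90S^3Z\theta B^{-3}.$$

Take $m=B/\theta$ and $j=Zm$, so that $j+Z\le2ZB^{3S-2}\le K_0$. By (6),

$$j\|P^{j+Z}-P^j\|\le90S^3Z^2B^{-2}+2jS(2m)^Se^{S-B}.$$

Since $S\le\mathcal E$, the first term is at most $90\mathcal E^{-21}$. The second is at most $\exp(O(\mathcal E^4)-\mathcal E^{14})$. Multiplying by $p^{-1/2}\le\mathcal E$ completes the proof. ■

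## Appendix B: Proof of Lemma 1

### 1) The low-standby case

Fix a channel $i$ with matrix $P=Q_i$. For $\lambda\in[0,1]$, let $\phi_\lambda(x)=\max_{(r,c)\in\mathcal M_i(x)}(r-\lambda c)\in[-\kappa,1]$.

*Optimality equations.* Let $\mathcal K$ be a set of lags containing $\ell$, and let $\epsilon'\in\{0,\epsilon\}$. There are a number $\gamma$ and a function $v$ with

$$\gamma+v(x)=\sup_{k\in\mathcal K}\{P^k(\phi_\lambda+v)(x)-\lambda\epsilon'k\},\qquad0\le v\le\frac{2(1+\kappa+\epsilon'\ell)}p.\tag{7}$$

Indeed, let $v_\alpha$ solve the discounted equation, with $\gamma=0$ and $\alpha v_\alpha$ on the right. Let $v^+$ and $v^-$ be its maximum and minimum. Then $v^+\le1+\alpha v^+$. Taking $k=\ell$ and using (3),

$$v^-\ge-\kappa-\epsilon'\ell+\alpha\big(\tfrac p2v^++(1-\tfrac p2)v^-\big).$$

Subtraction bounds $v^+-v^-$ as in (7). A subsequential limit of $v_\alpha-v^-$ and $(1-\alpha)v^-$, as $\alpha\uparrow1$, solves (7).

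*The efficiency.* First allow all lags and take $\epsilon'=0$. Then $\gamma$ is the limit of the $n$-step optimal value divided by $n$, so it is Lipschitz in $\lambda$. It is nonnegative at $\lambda=0$ and nonpositive at $\lambda=1$. Let $\rho_i$ be a zero, and write $\phi,v$ for the corresponding functions. Define $\rho(Q)=\max_i\rho_i$.

Under any policy, the sum of $r-\rho_ic$ over the observations of channel $i$, plus $v$ at its last seen state, is a bounded supermartingale. Summing over channels gives $U^*_Q\le\rho(Q)(\mathcal E+\bar c)+2N(1+\kappa)/p$. This proves (a).

*Removing intermediate lags.* Let $(\gamma',v')$ solve (7) with $\lambda=\rho_i$, $\epsilon'=\epsilon$ and $\mathcal K=\mathcal I_{K_0}\cup\{\ell\}$. We show that $\gamma'\ge-3/\mathcal E$.

Put $g=\phi+v'$, so that $\|g\|_\infty\le\mathcal E^2$ by (2). Since $\epsilon K_0\le1/\mathcal E$,

$$\gamma'+1/\mathcal E+v'\ge P^kg\qquad(1\le k\le K_0).\tag{8}$$

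Take $j$ from Lemma 6, and define

$$\eta=\|P^{j+Z}-P^j\|_\infty\|g\|_\infty,\qquad G=\max_{j\le k<j+Z}P^kg .$$

Then $PG\ge\max_{j<k\le j+Z}P^kg\ge G-\eta$. Since $\mu(PG-G)=0$ and $\mu\ge p$, it follows that $\|PG-G\|_\infty\le\eta/p$.

For each $x$, choose an unrestricted lag $k(x)$ with $P^{k(x)}(\phi+v)(x)\ge v(x)-1/\mathcal E$. Let $T(x,\cdot)=P^{k(x)}(x,\cdot)$, and let $\nu$ be a stationary law of $T$. Averaging over $\nu$ gives $\nu\phi\ge-1/\mathcal E$. We claim that, at every state,

$$\gamma'+1/\mathcal E+v'\ge Tg+G-TG-j\eta/p.\tag{9}$$

If $k(x)\le j$, then $|G(x)-TG(x)|\le j\eta/p$, and (9) follows from (8).

If $k(x)>j$, use $\|P^{k+Z}g-P^kg\|_\infty\le\eta$, which holds for all $k\ge j$. Since $Z$ divides $j$,

$$TG(x)\ge P^{k(x)+j}g(x)\ge Tg(x)-j\eta .$$

The right side of (9) is then at most $G(x)$, and (8) applies again.

Averaging (9) over $\nu$ cancels $G$ and $v'$. Hence $\gamma'\ge\nu\phi-1/\mathcal E-j\eta/p\ge-3/\mathcal E$.

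*The plan.* Choose a channel with the largest $\rho_i$. The opening step lasts $\ell$ slots and senses that channel in the last one. Afterwards, use a maximizing lag in the equation for $(\gamma',v')$. Always take a menu item attaining $\phi$.

Let $h=0$ before the opening step and $h=v'(x)+\kappa+\epsilon\ell$ after it, where $x$ is the last seen state. The opening step has $\xi+h'-h\ge0$. At every later step this quantity has mean $\gamma'$. This proves (b) and (c).

### 2) The remaining case

Here $\epsilon>0$, so runs have bounded length and optimal policies exist. Let $V(z,b)$ be the optimal expected data under $Q$ from information state $z$ with residual energy $b$. Set $V=0$ for $b\le0$.

The function $\bar V(b)=\sup_zV(z,b)$ is nondecreasing and at most $b+\bar c$ for $b>0$. Splitting a run when its consumption reaches $b$ shows that it is subadditive. By Fekete's lemma,

$$\rho=\rho(Q):=\lim_{b\to\infty}\bar V(b)/b=\inf_{b>0}\bar V(b)/b\in[0,1].$$

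A *routine* is a possibly randomized policy with a stopping rule and bounded total energy. Its *value* is its expected data minus $\rho$ times its expected energy.

*Step 1: No uniform profit.* There are no $\delta>0$ and $C$ such that every information state has a routine with energy at most $C$ and value at least $\delta$.

Otherwise, take a battery $b$ and start such routines as long as the residual energy exceeds $C$. Their number has finite mean, since each delivers expected data at least $\delta$. At least $b/C-1$ are run, and they spend at least $b-C$. The expected data is then at least $\rho(b-C)+\delta(b/C-1)$. This contradicts the definition of $\rho$.

*Step 2: One channel in one window.* Consider the expected sum of $r-\rho c$ over the observations of channel $i$ in the $\ell$ slots after it is seen in state $x$, with standby not counted. Let $u\ge0$ be its maximum over policies, $i$ and $x$. The other channels are independent and can be simulated, so a policy that senses only $i$ attains $u$.

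From any information state, wait $\ell$ slots, sensing $i$ in the last one. Run that policy if $x$ is seen, and otherwise stop. By (3), this routine has value at least $up/2-\kappa-2\epsilon\ell$. Step 1 gives

$$u\le2(\kappa+2\epsilon\ell)/p.$$

*Step 3: Transfer.* A routine from $z$ can be converted into a routine from any $z'$ while losing at most

$$H_0=N(1+2/p)(1+\kappa+u)=\tilde O(N(1+W))$$

in value.

Run the given routine on a virtual system started at $z$, with all channels initially *unlinked*. When it senses an unlinked channel, draw the virtual observation privately from its correct conditional law. Call this request a *trial* if it is the channel's first request, or if at least $\ell$ slots have passed since its previous trial.

At a trial, also sense the real channel, and *link* it if the two states agree. At other requests for an unlinked channel, do not sense it. For a linked channel, use the real observation as the virtual one and copy the menu choice. By the Markov property, every virtual observation has the correct law given the whole past.

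By (3), every trial after the first succeeds with conditional probability at least $p/2$. The number $F$ of failed trials thus has mean at most $N(1+2/p)$. A failed trial loses at most $1+\kappa$ in its own slot. The requests skipped in the following window have conditional expected value at most $u$. Standby energy is the same in both systems. This proves the claim.

The real energy is at most $\kappa$ times the virtual energy, and at least the virtual energy minus $\kappa\ell F$.

*Step 4: Two-sided bound.* By Steps 1 and 3, every routine has value at most $H_0$. Hence $V(z,b)\le\rho(b+\bar c)+H_0$, which proves (a).

For the reverse bound, let $b'$ be large. Since $\bar V(b')\ge\rho b'$, some routine spends at least $b'$ and has value at least $-\bar c-1$. Transfer it to $z$. By Markov's inequality for $F$, the transferred routine spends at least $b$ with probability tending to $1$ as $b'\to\infty$.

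Cut this routine when its consumption reaches $b$. Conditionally on the past, the discarded part is a routine, so it has value at most $H_0$. Letting $b'\to\infty$ gives $V(z,b)\ge\rho b-2H_0-\bar c-1$. Therefore

$$|V(z,b)-\rho b|\le H_1:=2H_0+\bar c+1\qquad(b\ge-\bar c).$$

*The plan.* Take an optimal step for the current $(z,b)$, and set $h=V(z,b)-\rho b+H_1\in[0,2H_1]$. Bellman's equation gives $\mathbb E_Q[\xi+h'-h]=0$. If the sleeping part of the step costs $s$, this identity implies $\rho s\le2H_1+M$. Hence $|\xi|\le4H_1$, and (b) holds with $H=4H_1$. ■

## Appendix C: Proof of Lemma 2

We use von Neumann's inequality [18]: if $A$ is a Hilbert space contraction and $F$ is analytic near the closed unit disc, then $\|F(A)\|\le\max_{|z|=1}|F(z)|$.

Let $\gamma=1-1/K$ and $A=\gamma P$. By Lemma 5, the spectrum of $A$ lies in the set $\Omega$ of points $z$ such that $1-|z|\ge1/K$ and $|z-\omega|\le31S^2(1-|z|)$ for some root of unity $\omega$ of order at most $S$.

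Split $\Omega$ according to $\omega$ and to the dyadic number $s$ with $s<1-|z|\le2s$. There are $O(S^2\ln K)$ pieces. A maximal $s/2$-separated subset of a piece has $O(S^4)$ points. Over all these points $a$, form the product

$$\mathsf b(z)=\prod_a\frac{z-a}{1-\bar az}.$$

It has modulus $1$ on the unit circle. On $\Omega$ its modulus is at most $1/2$, because each $z$ has a point $a$ with $|z-a|\le s/2$ and $|1-\bar az|>s$. Thus $\mathsf b(A)$ is a contraction with spectral radius at most $1/2$. Let $m=\lceil100S\ln\mathcal E\rceil$, and let $n=O(mS^6\ln K)$ be the number of zeros of $\mathsf b^m$, with multiplicity.

Consider polynomials modulo those that vanish at these zeros with multiplicity. This quotient has dimension $n$. Among the classes of $\varphi_k(z)=(z/\gamma)^k$, $1\le k\le K$, choose a basis $\varphi_{k_1},\dots,\varphi_{k_{n'}}$ of their span with largest absolute determinant. Cramer's rule gives coefficients $|\psi_l(k)|\le1$ such that

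$$\varphi_k-\sum_l\psi_l(k)\varphi_{k_l}=\mathsf b^mF_k$$

for a polynomial $F_k$. None of these objects depends on $P$.

On the unit circle $|\varphi_k|\le4$, so $|F_k|\le4(n+1)$. Evaluating at $A$ and using (6) and (2),

$$\Big\|P^k-\sum_l\psi_l(k)P^{k_l}\Big\|_\infty\le4(n+1)p^{-1/2}S(2m)^Se^{-(m-S)/2}\le\mathcal E^{-4}.$$

Replace the coefficients by their real parts, and put

$$\vartheta_P(x,y)=\big(P^{k_1}(x,y),\dots,P^{k_{n'}}(x,y),\mu(y)\big).$$

For $k\le K$, give $\psi(k)$ last coordinate $0$. For admissible $k>K$, let $\psi(k)$ be the last unit vector and use (3). ■

## Appendix D: Proof of Lemma 3

*Confidence sets.* For $Q\in\mathcal N_i$, the process

$$\sqrt{\Lambda_i(Q)/\Lambda_i(P_i)}\;\exp\Big(\tfrac12\sum_s\mathsf d_s(P_i,Q)\Big)$$

is a nonnegative supermartingale. This holds because the square root of one likelihood ratio has conditional mean $1-\mathsf d_s/2$.

Call a step regular if all these processes have stayed below $e^\beta$ before it. Ville's inequality and a union bound give the stated probability. At the start of an episode with a regular step, $P_i\in\mathcal C_i$, and every $Q\in\mathcal C_i$ has $\sum_s\mathsf d_s(P_i,Q)\le4\beta$.

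Fix $i$, put $\beta'=4\beta+1$, and define the decreasing sets

$$\mathcal B_s=\Big\{Q\in\mathcal N_i:\sum_{s'<s}\mathsf d_{s'}(P_i,Q)\le\beta'\Big\}.$$

The stopping rule for episodes gives $\mathcal C_i\subset\mathcal B_s$ at every regular observation $s$. Its width is therefore at most $4\max_{Q\in\mathcal B_s}\mathsf d_s(P_i,Q)$.

*Summing the widths.* Fix $x,y$ and keep only the observations with $x_s=x$. Put

$$a_s=P_i^{k_s}(x,y),\quad u_s(Q)=Q^{k_s}(x,y)-a_s,\quad m_s=\max_{Q\in\mathcal B_s}|u_s(Q)|,\quad\sigma_s=a_s+m_s+1/\mathcal E.$$

For $a\ge0$ and $a+u\ge0$, with $0/0=0$,

$$\frac{u^2}{4(a+|u|)}\le(\sqrt{a+u}-\sqrt a)^2\le\frac{2u^2}{a+|u|}.\tag{10}$$

By the upper bound, coordinate $y$ contributes at most $2m_s^2/\sigma_s+2/\mathcal E$ to $\mathsf d_s(P_i,Q)$ for $Q\in\mathcal B_s$.

Since the sets decrease, $Q\in\mathcal B_s$ has $|u_{s'}(Q)|\le m_{s'}$ for all $s'<s$. The lower bound in (10) then gives $\sum_{s'<s}u_{s'}(Q)^2/\sigma_{s'}\le4\beta'$.

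Let $z_s=\psi(k_s)/\sqrt{\sigma_s}$ and $G_s=I+\sum_{s'<s}z_{s'}z_{s'}^\top$. By Lemma 2, the vector $\Delta=\vartheta_Q(x,y)-\vartheta_{P_i}(x,y)$ satisfies

$$\Delta^\top G_s\Delta\le\beta'':=d+8\beta'+1.$$

Cauchy–Schwarz and $m_s^2/\sigma_s\le1$ give

$$m_s^2/\sigma_s\le2\beta''\min\{1,z_s^\top G_s^{-1}z_s\}+8\mathcal E^{-7}.$$

Adding $z_sz_s^\top$ multiplies $\det G_s$ by $1+z_s^\top G_s^{-1}z_s$. As in [19], the inequality $\min\{1,a\}\le2\ln(1+a)$ shows that the minima sum to at most $2d\ln(1+2\mathcal E^2)$.

Summing over $x$, $y$ and $i$ bounds the total width by $\tilde O(N)$. Every episode but the last has width at least $1$, which bounds the number of episodes. ■

## Appendix E: Proof of Lemma 4

All sums are over regular steps. There are at most $2\mathcal E$ of them, and their energy is at most $\mathcal E'=\mathcal E+\bar c+\epsilon\ell=\tilde O(\mathcal E)$. Since data never exceeds energy and $\rho\le1$, we have $\sum_t|\xi_t|\le\mathcal E'$.

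Let $f_t=\xi_t+h_t'-h_t$, so that $|f_t|\le2H$. Let $\mathbb E_t$ be the true conditional expectation before step $t$. Let $a_t$ be the absolute difference between $\mathbb E_tf_t$ and the conditional mean under the model in use. By (4),

$$-\mathbb E_tf_t\le a_t+3/\mathcal E.\tag{11}$$

Squared Hellinger distance is subadditive over product laws. So the two laws of the step are at squared distance at most its total width $w_t$. Apply the identity $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$ to their probabilities. Cauchy–Schwarz gives

$$a_t\le2\sqrt{w_t\,\mathbb E_tf_t^2}+2Hw_t .$$

With $A=\mathbb E\sum_ta_t$ and $\Sigma=\mathbb E\sum_tf_t^2$, Lemma 3 yields

$$A\le2\sqrt{D\Sigma}+2HD.\tag{12}$$

Next,

$$(h_t'-h_t)^2=h_t'^2-h_t^2-2h_tf_t+2h_t\xi_t .$$

The first difference telescopes within each episode. Using $0\le h_t\le H$ and (11),

$$\mathbb E\sum_t(h'_t-h_t)^2\le DH^2+2H(A+6)+2H\mathcal E'.$$

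Since $\sum_t\xi_t^2\le H\mathcal E'$, we get $\Sigma\le2DH^2+4H(A+6)+6H\mathcal E'$. Substitute this into (12) and use $4\sqrt{DHA}\le A/2+8DH$. The result is $A=O(\sqrt{DH\mathcal E'}+DH)$.

Finally, (11) and telescoping give $\mathbb E\sum_t\xi_t\ge-A-6-DH$. ■

## Appendix F: Proof of Theorem 2

Every observation costs one unit. Unless stated otherwise, channels other than channel 1 have independent uniform states and deliver no data.

*(a)* Take $M=1$ and memoryless channels with data in $\{0,1\}$. No policy makes more than $n=\lceil\mathcal E/(1+\epsilon)\rceil$ observations, and the oracle can make $n$ on the best channel. The construction of [20, Theorem 5.1] has Bernoulli means in $[1/2,3/4]$. It forces an expected shortfall of at least $\frac1{20}\min\{n,\sqrt{Nn}\}$ from $n$ times the best mean. This proves (a).

In the remaining parts, channel 1 has a good and a bad state, and starts in the bad one. In each slot, with probability $1/t$, it is redrawn from its stationary law, which gives the good state probability $\theta$. For an integer $t\le\tau$ and $\theta\in[p,1-p]$, this chain belongs to $\mathcal P$.

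*(b)* We may assume $\epsilon>0$ and $\mathcal E\ge10^8$. Take $M=2$ and

$$t=\min\{\tau,\lfloor10^{-8}\mathcal E\rfloor\},\qquad\Delta=\tfrac18\sqrt{t/\mathcal E},\qquad\theta=\tfrac12\pm\Delta,\qquad\delta=\epsilon\Delta/4 .$$

Channel 1 delivers $r=1$ when good and $r=1-\epsilon/4$ when bad. Channel 2 always delivers $\lambda=(1-\epsilon/8)/(1+\epsilon)\le1-\epsilon/2$.

Let $X_s$ be the state of channel 1 in slot $s$. In that slot, data minus $\lambda$ times energy is at most $r(X_s)-\lambda(1+\epsilon)$. It is smaller by at least $\epsilon/4$ if channel 1 is not sensed. The stationary mean of this upper bound is $\pm\delta$.

Let $\bar r$ be the stationary mean of $r$. The process $\sum_{s\le n}(r(X_s)-\bar r)+(t-1)(r(X_n)-\bar r)$ is a martingale. Let $T$ be the lifetime, and let $T_1$ count the slots in which channel 1 is sensed. Optional stopping and $\delta\le\epsilon/4$ give

$$U_+^\pi\le\lambda\mathcal E+\delta\,\mathbb E_+T_1+\epsilon t+3,\qquad U_-^\pi\le\lambda\mathcal E-\delta\,\mathbb E_-T+\epsilon t+3 .$$

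Put $T_+=\mathcal E/(1+\epsilon)$ and $T_-=\mathcal E/(2+\epsilon)$. Sensing only channel 1 under $+$, and both channels under $-$, gives

$$U_+^*\ge\lambda\mathcal E+\delta T_+-\epsilon t,\qquad U_-^*\ge\lambda\mathcal E-\delta T_--\epsilon t-1 .$$

Always $T_1\le\min\{T,T_++1\}$ and $T\ge T_-$. Also $T_+-T_-\ge\mathcal E/6$. For the event $\mathcal A=\{T\le(T_++T_-)/2\}$ it follows that

$$R_++R_-\ge\frac{\delta\mathcal E}{12}\big(\mathbb P_+(\mathcal A)+\mathbb P_-(\mathcal A^c)\big)-4\epsilon t-8 .$$

The event $\mathcal A$ is decided within $\mathcal E$ slots. By convexity, the Kullback–Leibler divergence of the channel paths over that time is at most $22\Delta^2\mathcal E/t<1/2$. By Pinsker's inequality, the two probabilities sum to at least $1/2$. Hence

$$R_++R_-\ge\epsilon\sqrt{t\mathcal E}/768-4\epsilon t-8 .$$

Since $t\le10^{-4}\sqrt{t\mathcal E}$, this proves (b).

*(c)* For $\epsilon\ge10^{-4}$, use (b), noting that $\tau\ge\mathcal E$. Otherwise take $M=1$ and $\theta=1/2$. Channel 1 delivers $1$ when good and $1/2$ when bad. Put $t_1=\lceil\mathcal E/(100\epsilon)\rceil\le\tau$. Let $T$ be the algorithm's lifetime on a channel that stays bad forever.

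Suppose $\mathbb P(T>t_1/2)\ge1/2$, and take $t=\tau$. On an always bad channel, the expected data is at most $\mathbb E(\mathcal E+2-\epsilon T)/2\le\mathcal E/2+1-\mathcal E/800$. The true channel turns good during the run with probability at most $\mathcal E/W\le10^{-4}$. Sensing in every slot earns at least $\mathcal E/(2+2\epsilon)$. The loss is therefore at least $10^{-3}\mathcal E-2$.

Otherwise take $t=t_1$. With probability at least $3/8$, the algorithm finishes before the channel turns good. It therefore earns at most $\frac{13}{16}(\mathcal E+1)$ in expectation. The oracle probes every $t_1$ slots until it sees the good state, at expected cost at most $0.04\mathcal E+8$. It then senses in every slot, and the state stays good with probability at least $0.99$. It earns at least $0.95\mathcal E-8$. This proves (c).

*(d)* We may assume $\mathcal E\ge200$. Take $M=1$ and $t=\tau$. Channel 1 delivers $1$ when good and $0$ when bad, and channel 2 always delivers $1/2$. After a bad observation, the next one is good with probability at most $\theta$, whatever the lag. Let $T$ count the observations of channel 1 when all of them are bad.

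If $\mathbb P(T>\mathcal E/400)\ge1/2$, take $\theta=p$. The algorithm earns at most $(\mathcal E+1)/2-\mathcal E/1600+p(\mathcal E+1)^2$, while channel 2 alone earns at least $\mathcal E/2$.

Otherwise take $\theta=100/\mathcal E$. With probability at least $3/8$ the algorithm never sees the good state, so it earns at most $\frac{13}{16}(\mathcal E+1)$. Probing at lag $\tau$, the oracle finds the good state after at most $\mathcal E/63$ observations on average. It then senses in every slot, and the state stays good with probability at least $0.98$. It earns at least $0.95\mathcal E$. This proves (d). ■
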